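# A Short Proof of the Guarantees of S-preferred Argumentative Ensembling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several equally accurate classifiers disagree on an input, one must decide both which prediction to report and which recourse to offer. Jiang, Rago, Leofante and Toni make the two decisions together, by taking a largest s-preferred extension of a bipolar argumentation framework. Their main theorem determines which of six desirable properties this method has. We give a short proof of the whole theorem from the definitions. We write s-admissibility as a chain of two inclusions and observe that closure under support preserves the chain. Two greedy choices then give non-emptiness and non-triviality at once. The same argument identifies the s-preferred with the c-preferred extensions, and it shows that the known sufficient condition for non-triviality is also necessary.

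## 1. Introduction

A prediction task often admits many models of similar accuracy whose outputs differ on individual inputs. This is known as *model multiplicity* (MM) [3]. Suppose that a lender holds three such models, of which two refuse an applicant and one accepts her. A vote settles the prediction, but it does not tell her what to change. A *counterfactual explanation* (CE) that overturns one refusal may leave the other in place.

*Argumentative ensembling* [1, 2] treats the models and their CEs as arguments and selects a set that can withstand its attackers. The main guarantee is Theorem 5 of [1]. Under the s-preferred semantics, the selection is non-empty, its models agree, its CEs are valid for all its models, and each model is selected exactly when its CE is. Under a further condition it contains at least two models. It need not follow the majority.

We review earlier work (Section 2) and give all the definitions needed (Sections 3, 4 and 5.1). Our contributions are the following.

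- We prove this theorem for arbitrary label sets and preferences with ties, using one elementary lemma and no external result (Section 5.2).
- We deduce the equivalence of the s-preferred and c-preferred methods, and prove the converse of the non-triviality clause (Section 5.3).

## 2. Related Work

**Counterfactual Explanations and MM.** The validity of CEs across competing models is studied in [4, 5], and more recently in [6, 7]. Argumentative ensembling was introduced in [2] and developed in [1]. The method, the six properties and the theorem are due to those authors, and we know of no proof other than theirs.

**The Earlier Proof.** The proof in [1] imports model agreement and counterfactual validity from a theorem on the d-preferred semantics. It obtains counterfactual coherence from maximality, leaving implicit why a set stays safe and self-defending when the missing models and CEs are added. Non-emptiness and non-triviality have separate proofs by contradiction, the second with three cases for a possible attacker. Majority vote is refuted by listing the extensions of a five-model example.

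We retain their argument for agreement and validity. We also use their observations that a most preferred model and its CE defend themselves, and that a strictly dominant model cannot be outvoted. Our relation $\to$ is the attack relation on model–CE pairs from their Theorem 8, although we do not use that theorem. The simplification lies in the closure argument and in a single explicit set that replaces both proofs by contradiction.

**Computational Argumentation.** The semantics come from Dung [8] and from Cayrol and Lagasquie-Schiex [9], who also proposed grouping arguments linked by support [10]. Kaci, van der Torre and Weydert [11] studied attacks formed from a symmetric conflict and a preference. Dimopoulos, Moraitis and Amgoud [12] showed that preferred and stable extensions coincide in such frameworks; see [13] for recent generalisations. One could approach the theorem by combining this with Theorem 8 of [1], but our proof needs neither result. Repeatedly choosing a most preferred compatible element is a standard construction (cf. [12, 14]), of which we use only the first two steps.

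## 3. Preliminaries

A *model* is a function $M:\mathbb R^n\to\mathcal L$, where $\mathcal L$ is a set of labels. A *CE* for an input $\mathbf x$ and a model $M$ is a point $\mathbf c$ with $M(\mathbf c)\ne M(\mathbf x)$.

A *bipolar argumentation framework* (BAF) $\langle\mathcal X,\mathcal A,\mathcal S\rangle$ consists of a finite set $\mathcal X$ of arguments and two relations on it, *direct attack* $\mathcal A$ and *direct support* $\mathcal S$. An argument $\alpha$ *attacks* $\beta$ if some walk from $\alpha$ to $\beta$ has one of three forms:

- a direct attack;
- a direct attack followed by supports (an *indirect* attack);
- supports followed by a direct attack (a *supported* attack).

For $X\subseteq\mathcal X$, let $X^+$ be the set of arguments attacked by a member of $X$. Let $X^-$ be the set of arguments attacking a member of $X$.

The set $X$ *defends its elements* if $X^-\subseteq X^+$. It is *conflict-free* if $X^+\cap X=\emptyset$. It is *safe* if no member of $X^+$ belongs to $X$ or is directly supported by a member of $X$.

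A set that defends its elements is *s-admissible* if it is safe. It is *c-admissible* if it is conflict-free and contains everything that its members support. The inclusion-maximal sets of these two kinds are the *s-preferred* and *c-preferred* extensions.

## 4. Problem Statement and Desirable Properties

Fix an input $\mathbf x$, models $\mathcal M=\{M_1,\dots,M_m\}$ with $m\ge1$, and CEs $\mathcal C=\{\mathbf c_1,\dots,\mathbf c_m\}$, where $\mathbf c_i$ is a CE for $\mathbf x$ and $M_i$. Models and CEs are distinguished by their indices. An ensembling method returns a *solution* $S\subseteq\mathcal M\cup\mathcal C$.

**Definition 1** ([1]). A method has one of the following properties if the corresponding statement holds for all its solutions $S$ on all instances.

- *Non-emptiness:* $S$ contains a model and a CE.
- *Non-triviality:* $S$ contains at least two models.
- *Model agreement:* $M_i(\mathbf x)=M_j(\mathbf x)$ whenever $M_i,M_j\in S$.
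- *Majority vote:* the models in $S$ agree on a label for $\mathbf x$, and no other label is predicted by more models of $\mathcal M$.
- *Counterfactual validity:* $M_i(\mathbf c_j)\ne M_i(\mathbf x)$ whenever $M_i,\mathbf c_j\in S$.
- *Counterfactual coherence:* for every $i$, $M_i\in S$ iff $\mathbf c_i\in S$.

## 5. Argumentative Ensembling

### 5.1. Definition

Let $\succeq$ be a total, transitive preference on $\mathcal M$, with ties allowed, and let $\succ$ be its strict part. A model $M_i$ is *most preferred* if $M_i\succeq M_j$ for all $j$.

**Definition 2** ([1]). The corresponding BAF has $\mathcal X=\mathcal M\cup\mathcal C$. Its supports are $(M_i,\mathbf c_i)$ and $(\mathbf c_i,M_i)$ for each $i$. Its direct attacks are the following, for all $i,j$ with $M_i\succeq M_j$:

- $(M_i,M_j)$, if $M_i(\mathbf x)\ne M_j(\mathbf x)$;
- $(M_i,\mathbf c_j)$, if $M_i(\mathbf c_j)=M_i(\mathbf x)$;
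- $(\mathbf c_i,M_j)$, if $M_j(\mathbf c_i)=M_j(\mathbf x)$.

The solutions of *s-preferred argumentative ensembling* are the s-preferred extensions of greatest cardinality.

The empty set is s-admissible, and every s-admissible set lies in a maximal one. So solutions exist, and they are exactly the s-admissible sets of greatest cardinality.

### 5.2. S-preferred Argumentative Ensembling

Call $B_i=\{M_i,\mathbf c_i\}$ a *block*. Write $i\to j$ if a member of $B_i$ directly attacks a member of $B_j$. Say that $i$ and $j$ *conflict* if
$$M_i(\mathbf x)\ne M_j(\mathbf x),\quad\text{or}\quad M_i(\mathbf c_j)=M_i(\mathbf x),\quad\text{or}\quad M_j(\mathbf c_i)=M_j(\mathbf x).$$
Conflict is symmetric. No index conflicts with itself, because $\mathbf c_i$ is a CE for $M_i$. Definition 2 gives
$$i\to j\iff i\text{ and }j\text{ conflict and }M_i\succeq M_j. \tag{1}$$

The *closure* $\overline X$ of $X\subseteq\mathcal X$ is the union of the blocks that meet $X$. It consists of $X$ and the arguments that its members directly support. The definition of s-admissibility therefore reads
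$$X^-\subseteq X^+\subseteq\mathcal X\setminus\overline X. \tag{2}$$

We first show that closure commutes with attack.

**Lemma 1.** *Let $X\subseteq\mathcal X$ and $I=\{i: B_i\cap X\ne\emptyset\}$. Then*
$$\overline{X^+}=(\overline X)^+=\bigcup\{B_j: i\to j\text{ for some }i\in I\},$$
$$\overline{X^-}=(\overline X)^-=\bigcup\{B_j: j\to i\text{ for some }i\in I\}.$$

*Proof.* Supports stay inside blocks, so any attack from $B_i$ to $B_j$ requires $i\to j$. Hence $\overline{X^+}$ and $(\overline X)^+$ lie in the first union.

Conversely, let $i\in I$, and let $\alpha\in B_i$ directly attack $\beta\in B_j$. Both members of $B_i$ attack $\beta$, and one of them is in $X$, so $B_j\subseteq\overline{X^+}$. Also, $\alpha\in\overline X$ attacks both members of $B_j$, so $B_j\subseteq(\overline X)^+$.

Since support is symmetric, reversing all direct attacks reverses all attacks. The same argument thus gives the second line. ∎

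**Theorem 1** ([1, Theorem 5]). *S-preferred argumentative ensembling has the properties of non-emptiness, model agreement, counterfactual validity and counterfactual coherence. Non-triviality holds on every instance meeting the following condition:*

> $(\ast)$ *There are a most preferred model $M_i$ and an index $k\ne i$ with $M_k(\mathbf x)=M_i(\mathbf x)$, $M_k(\mathbf c_i)\ne M_k(\mathbf x)$ and $M_i(\mathbf c_k)\ne M_i(\mathbf x)$.*

*Majority vote fails.*

The three requirements in $(\ast)$ say exactly that $i$ and $k$ do not conflict. The restriction $k\ne i$ is implicit in [1]. Without it, the condition would hold on every instance, even one with a single model.

*Proof.* Let $S$ be a solution.

*Model agreement and counterfactual validity.* Since $\succeq$ is total, a violation of either property gives a direct attack between two members of $S$. This is excluded by (2).

*Counterfactual coherence.* Take closures throughout (2) with $X=S$. The last term is a union of blocks and does not change, so Lemma 1 yields
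$$(\overline S)^-\subseteq(\overline S)^+\subseteq\mathcal X\setminus\overline S.$$
Thus $\overline S$ is s-admissible, and $S=\overline S$ by maximality.

*Non-emptiness and non-triviality.* Let $M_i$ be most preferred, taken from $(\ast)$ if that condition holds. Among the indices other than $i$ that do not conflict with $i$, choose $k$ with $M_k$ as preferred as possible. If there are none, put $k=i$. We check (2) for $Y=B_i\cup B_k$, using (1) and Lemma 1.

There is no conflict within $\{i,k\}$, so $Y^+\cap Y=\emptyset$. Now let $B_j\subseteq Y^-$, so that $j$ conflicts with $i$ or $k$. If $j$ conflicts with $i$, then $i\to j$. Otherwise $j$ conflicts with $k$, so $j\ne i$ and $j$ was a candidate when $k$ was chosen; hence $k\to j$. This proves $Y^-\subseteq Y^+$.

So $Y$ is s-admissible and $|S|\ge|Y|$. By coherence,
$$|S\cap\mathcal M|=|S\cap\mathcal C|\ge|\{i,k\}|.$$
The right side is always at least $1$, and it equals $2$ under $(\ast)$.

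*Majority vote.* On $\mathbb R$, let $M_1,M_2,M_3$ be the indicator functions of $\{0\},\{2\},\{3\}$. Take $\mathbf x=0$, $\mathbf c_j=j$ and $M_1\succ M_2\succ M_3$. Each $\mathbf c_j$ is a CE for $M_j$, and the predictions are $1,0,0$. The model $M_1$ attacks $M_2$ and $M_3$, while by (1) and Lemma 1 nothing attacks $M_1$. Hence no set defends $M_2$ or $M_3$. By non-emptiness, $S\cap\mathcal M=\{M_1\}$, which gives the minority label. ∎

### 5.3. Discussion on Consequences of the Proof

The choice of $k$ in the proof matters, because an arbitrary witness for $(\ast)$ may be indefensible.

**Example 1.** Let $M_1\succ M_2\succ M_3$ be the indicator functions of $\{1,2,3\}$, $\{1,2\}$ and $\{1,2,3,4\}$, with $\mathbf x=0$ and $\mathbf c_j=j$. The only direct attack is $(M_2,\mathbf c_3)$. Condition $(\ast)$ holds with $i=1$ and $k=3$. However, the unattacked argument $M_2$ attacks both members of $B_3$, so no s-admissible set meets $B_3$. The proof chooses $k=2$ and obtains $B_1\cup B_2$.

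The closure step also recovers another result of [1], without the detour through stable extensions taken there.

**Proposition 1** ([1, Theorem 6]). *The BAF of Definition 2 has the same s-preferred and c-preferred extensions.*

*Proof.* By (2), the c-admissible sets are the s-admissible sets $X$ with $X=\overline X$. Taking closures in (2) shows that every s-admissible set lies in one of these. The two families therefore have the same maximal members. ∎

Finally, condition $(\ast)$ cannot be weakened.

**Proposition 2.** *If a solution contains at least two models, then $(\ast)$ holds.*

*Proof.* By coherence, the solution has the form $S=\bigcup_{h\in I}B_h$. By agreement and validity, there is no conflict within $I$. It thus suffices to find a most preferred model in $S$. Let $M_i$ be any most preferred model. We again use (1) and Lemma 1.

If $i$ conflicts with a member of $I$, then $B_i\subseteq S^-\subseteq S^+$. So $h\to i$ for some $h\in I$, and $M_h$ is most preferred.

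Otherwise $S\cup B_i$ is safe. It defends its elements, since $S^-\subseteq S^+$ and $B_i^-\subseteq B_i^+$. Maximality then gives $M_i\in S$. ∎

## 6. Conclusions and Future Work

The guarantees of s-preferred argumentative ensembling follow from three features of its construction. Totality of the preference turns every conflict into an attack, which gives agreement and validity. Mutual support makes closure commute with attack, which gives coherence. A most preferred block and its best compatible partner, if it has one, defend themselves together, which gives both bounds on the size of a solution.

The closure argument never uses the rule that generates the direct attacks. Coherence therefore persists under any other such rule, provided the supports are unchanged. A natural next question is what remains true when invalid CEs are handled by removing supports, as suggested in [1].
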